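\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\title{A short proof of S-stabilizability under event-triggered
controllers, with a corrected threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sun, Ji, Liu and Lin state that an integral-type event-triggered controller
drives the followers of a linear multi-agent system to the convex hull of the
leaders. Their hypotheses are that the agents are stabilizable, that every
independent strongly connected component of the follower graph hears a leader,
and that the trigger parameters lie below an explicit bound. This note gives a
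short proof of the theorem, with a corrected threshold, for triggers with a
positive decaying offset. One Lyapunov estimate, obtained by completing a
square in the trigger, gives convergence and excludes Zeno behavior for both
the static and the dynamic rule. Our threshold covers the printed bound when
its free constant is chosen small enough. For every admissible value of that
constant, it covers the bound once a missing square is restored and the gain
satisfies $\|K\|^2\ge 1/2$, which is automatic unless the system matrix is
Hurwitz. Two counterexamples show that neither amendment can be omitted.
\end{abstract}

\section{Introduction}

In a network with several leaders, a basic task is to steer each follower to
the convex hull of the leaders using relative measurements. This is called
containment control \cite{Cao,Li}, or set tracking \cite{Shi}. Event-triggered
control \cite{Dim} saves resources in such tasks by updating an input only when
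a sampling error has become large. Mousavi et al.\ \cite{Mousavi} proposed
testing the integral of the error, and Girard \cite{Girard} proposed filtering
it through an internal variable. Integral-type rules were applied to consensus
of general linear agents in \cite{Zhang}, and to bipartite consensus in
\cite{Chung}.

Sun et al.\ \cite{Sun} studied containment on directed graphs under such rules,
and named the property S-stabilizability. Their main result is
\cite[Theorem 1]{Sun}. Its proof changes variables through the inverse of the
grounded Laplacian, derives the dynamics of the new variable, transfers the
trigger to that variable, and identifies the limit as a convex combination of
the leaders. Zeno behavior is then treated by a differential equation for the
error and a comparison principle, and the dynamic rule by a second Lyapunov
function. The proof in \cite{Chung}, for undirected graphs, likewise transfers
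the trigger to a disagreement variable and studies the error dynamics
separately.

The proof below needs none of these steps. Its contributions are as follows.
(1) Distance to the convex hull is bounded directly by the measured signal, so
no convex weights are computed. (2) A single estimate for this signal gives
convergence and excludes Zeno behavior under both rules. It assumes
stabilizable agents, a leader heard in each independent component, a positive
decaying offset, and the threshold condition \eqref{cond}. (3) The threshold of
\cite{Sun} is corrected. Read as a claim about all admissible design constants,
\cite[Theorem 1]{Sun} is false. Corollary \ref{cor} proves it for a suitable
choice of its free constant, and proves it for all choices after two
amendments, neither of which can be omitted.

Several ingredients are borrowed. Lemma \ref{weights} and the use of the
measured signal as the state follow \cite{Li}. The projection inequality behind
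Lemma \ref{hull} is a form of \cite[Lemma 2.1]{Shi}. Integrating a Lyapunov
inequality and then applying Barbalat's argument is the method of
\cite{Zhang,Chung,Sun}. Static and dynamic triggers are viewed as integral
quadratic constraints in \cite{ZL}, and centering such a constraint goes back
to the conic sectors of Zames \cite{Zames}. Apart from the solvability of the
algebraic Riccati equation, everything needed is proved here.

Section 2 sets up the problem and proves two lemmas. Section 3 treats the two
triggering rules. Section 4 gives the counterexamples, and Section 5 concludes.

\section{Preliminaries and problem description}

\subsection{Theory of graph}

Let $\mathcal F=\{1,\dots,m\}$ be the followers and
$\mathcal R=\{m+1,\dots,N\}$ the leaders. Follower $i$ assigns a weight
$a_{ij}\ge0$ to agent $j$, with $a_{ii}=0$, and \emph{hears} $j$ if $a_{ij}>0$.
For $j\in\mathcal R$ this weight is written $b_{ij}$ in \cite{Sun}. The
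grounded Laplacian $M\in\mathbb R^{m\times m}$, called both $M$ and $H$ there,
is given by
\[
(My)_i=\sum_{j=1}^N a_{ij}(y_i-y_j),\qquad
\text{where } y_j:=0 \text{ for } j\in\mathcal R .
\]
We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm.

\subsection{Basic Definitions and Lemmas}

\begin{definition}
An \emph{independent strongly connected component} (iSCC cell) is a strongly
connected component of the follower graph whose members hear no follower
outside it.
\end{definition}

\begin{lemma}[cf.\ {\cite[Lemma 4]{Li}}]\label{weights}
If some member of each iSCC cell hears a leader, then there are
$\Psi=\diag(\psi_1,\dots,\psi_m)>0$ and $\eta>0$ such that
\begin{equation}\label{psi}
\Psi M+M^T\Psi\ge\eta\Psi .
\end{equation}
\end{lemma}

\begin{proof}
Take $\alpha>\max_iM_{ii}$. The matrix $W=I-M/\alpha$ has nonnegative entries
and row sums at most $1$, with strict inequality at followers who hear a
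leader. From any follower, a chain of at most $m-1$ positive entries of $W$
leads to such a follower, so all row sums of $W^m$ are less than $1$. Hence
$\psi^T=\mathbf 1^T\sum_{l\ge0}W^l$ is finite and positive, and
$\psi^TM=\alpha\mathbf 1^T$. Since $2y_i(y_i-y_j)\ge y_i^2-y_j^2$,
\[
2y^T\Psi My\ge\psi^TM(y_1^2,\dots,y_m^2)^T=\alpha\|y\|^2 .
\]
Take $\eta=\alpha/\max_i\psi_i$.
\end{proof}

From now on $(\Psi,\eta)$ is any pair as in Lemma \ref{weights}. For stacks
$y=(y_1,\dots,y_m)$ and $z$ of vectors of a common dimension, put
\[
\langle y,z\rangle=\sum_{i=1}^m\psi_i\,y_i^Tz_i,\qquad
|y|^2=\langle y,y\rangle,\qquad
\|M\|_\Psi=\|\Psi^{1/2}M\Psi^{-1/2}\| .
\]
On stacks, $M$ acts as $M\otimes I$, and a matrix $X$ of a single agent acts as
$I\otimes X$. Thus
\begin{equation}\label{facts}
2\langle y,My\rangle\ge\eta|y|^2,\qquad
|My|\le\|M\|_\Psi|y|,\qquad |Xy|\le\|X\|\,|y| .
\end{equation}

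\begin{definition}
Given $x_1,\dots,x_N\in\mathbb R^n$, let $S$ be the convex hull of
$\{x_j:j\in\mathcal R\}$. The \emph{measured signal} is $P=(P_1,\dots,P_m)$,
where $P_i=\sum_{j=1}^Na_{ij}(x_i-x_j)$.
\end{definition}

\begin{lemma}\label{hull}
Let $\delta_j=\dist(x_j,S)$ and $\delta=(\delta_1,\dots,\delta_m)$. If
\eqref{psi} holds, then $|\delta|\le 2|P|/\eta$.
\end{lemma}

\begin{proof}
Let $z_j$ be the point of $S$ nearest to $x_j$. If $\delta_i>0$, put
$w=(x_i-z_i)/\delta_i$. Convexity of $S$ gives $w^T(z_i-z_j)\ge0$, so for every
agent $j$,
\[
w^T(x_i-x_j)=\delta_i+w^T(z_i-z_j)-w^T(x_j-z_j)\ge\delta_i-\delta_j .
\]
Leaders have $\delta_j=0$, so $(M\delta)_i\le w^TP_i\le\|P_i\|$. Multiplying by
$\psi_i\delta_i$ and summing gives
$\frac\eta2|\delta|^2\le\langle\delta,M\delta\rangle\le|\delta|\,|P|$.
\end{proof}

\subsection{Problem description}

With $A\in\mathbb R^{n\times n}$ and $B\in\mathbb R^{n\times p}$, the agents
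obey
\begin{equation}\label{sys}
\dot x_i=Ax_i+Bu_i\quad(i\in\mathcal F),\qquad
\dot x_j=Ax_j\quad(j\in\mathcal R).
\end{equation}

\begin{definition}
A controller \emph{realizes S-stabilizability} if, for every initial state, the
solution exists for all $t\ge0$ and $\dist(x_i(t),S(t))\to0$ for every
$i\in\mathcal F$. \emph{Zeno behavior} means infinitely many events in a
bounded time interval.
\end{definition}

\section{The main results}

\subsection{Static Event-Triggered Control (SETC)}

\begin{assumption}\label{a1}
Some member of each iSCC cell hears a leader.
\end{assumption}

\begin{assumption}\label{a2}
$(A,B)$ is stabilizable.
\end{assumption}

Weak connectivity of the follower graph, assumed in \cite{Sun}, is not needed.
Fix any symmetric $R>0$ satisfying
\begin{equation}\label{ric}
A^TR+RA-\eta RBB^TR\le-\eta I ,
\end{equation}
and put $K=B^TR$. Such an $R$ exists, since for a stabilizable pair the Riccati
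equation given by equality in \eqref{ric} has a positive definite solution
\cite[Chapter 13]{Zhou}. The constant in this inequality is first written
$\varsigma$ in \cite{Sun}, but the proof there uses it with $\eta$, as we do.

Follower $i$ has events $0=t_0^i<t_1^i<\cdots$. On $[t_k^i,t_{k+1}^i)$ it uses
\begin{equation}\label{prot}
u_i=-K\hat P_i,\qquad \hat P_i(t)=P_i(t_k^i),\qquad e_i=\hat P_i-P_i .
\end{equation}
Given $k_i\ge0$ and $\beta,\sigma>0$, let
\[
g_i(t)=\|e_i(t)\|^2-k_i\|\hat P_i(t)\|^2-\beta e^{-\sigma t}.
\]
The static rule of \cite{Sun} is
\begin{equation}\label{static}
t_{k+1}^i=\inf\Big\{t>t_k^i:\int_{t_k^i}^tg_i(s)\,ds\ge0\Big\},
\qquad \inf\emptyset=\infty .
\end{equation}
As $g_i(t_k^i)<0$, we have $t_{k+1}^i>t_k^i$. The solution is therefore built
event by event on an interval $[0,T_*)$, where $T_*$ is finite only if events
accumulate there. The signal $P$ is continuous, and between events
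\eqref{sys} and \eqref{prot} give
\begin{equation}\label{dyn}
\dot P=AP-MBK\hat P .
\end{equation}

\begin{theorem}\label{main}
Under Assumptions \ref{a1} and \ref{a2}, let $\Psi,\eta,R$ satisfy \eqref{psi}
and \eqref{ric}, and let $K=B^TR$, $k_i\ge0$ and $\beta,\sigma>0$. Put
$\kappa=\max_ik_i$ and $\gamma=2\|M\|_\Psi\|K\|^2/\eta$. If
\begin{equation}\label{cond}
\kappa<1\qquad\text{and}\qquad
\kappa\gamma^2<(1-\kappa)\big(1-\kappa+2\kappa\|K\|^2\big),
\end{equation}
then protocol \eqref{prot} with rule \eqref{static} realizes S-stabilizability
of \eqref{sys} without Zeno behavior.
\end{theorem}

\begin{proof}
Rule \eqref{static} gives $\int_0^Tg_i\,dt\le0$ for $T<T_*$. Summing with
weights $\psi_i$,
\begin{equation}\label{budget}
\int_0^T\big(|e|^2-\kappa|\hat P|^2\big)\,dt\le C,
\qquad C=\frac\beta\sigma\sum_i\psi_i .
\end{equation}
We complete the square in the integrand. With $r=\kappa/(1-\kappa)$ and
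$d=\hat P-(1+r)P$,
\begin{equation}\label{square}
|e|^2-\kappa|\hat P|^2=(1-\kappa)|d|^2-r|P|^2 ,
\end{equation}
since both sides equal $(1-\kappa)|\hat P|^2-2\langle\hat P,P\rangle+|P|^2$.

Let $V=\frac2\eta\langle P,RP\rangle$, and write $|KP|=\|K\|\,y$ with
$0\le y\le|P|$. Use \eqref{dyn} and \eqref{ric}, then substitute
$\hat P=(1+r)P+d$ and use \eqref{facts}:
\begin{align*}
\dot V
&\le-2|P|^2+2|KP|^2-\tfrac4\eta\langle KP,MK\hat P\rangle\\
&\le-2|P|^2-2r\|K\|^2y^2+2\gamma y|d|\\
&\le-|P|^2-(1+2r\|K\|^2)y^2+2\gamma y|d|\\
&\le-|P|^2+\frac{\gamma^2}{1+2r\|K\|^2}\,|d|^2 .
\end{align*}
The last coefficient equals $c(1-\kappa)$, where
$c=\gamma^2/(1-\kappa+2\kappa\|K\|^2)$, and \eqref{cond} says that $cr<1$.
Integrating and using \eqref{square} and \eqref{budget},
\begin{equation}\label{energy}
V(T)+(1-cr)\int_0^T|P|^2\,dt\le V(0)+cC\qquad(T<T_*).
\end{equation}

Hence $P$ is bounded on $[0,T_*)$. So is $\hat P$, whose blocks are past values
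of those of $P$. By \eqref{dyn} there is $h>0$ with $\|\dot P_i\|\le h$ for all
$i$, and so $\|e_i(s)\|\le h(s-t_k^i)$ on $[t_k^i,t_{k+1}^i)$. An event at
$t_{k+1}^i$ requires $g_i(s)\ge0$, and thus
$\|e_i(s)\|^2\ge\beta e^{-\sigma s}$, at some $s$ in this interval. Therefore
\begin{equation}\label{gap}
t_{k+1}^i-t_k^i\ge\frac{\sqrt\beta}{h}\,e^{-\sigma t_{k+1}^i/2}.
\end{equation}
Events cannot accumulate at a finite time, so $T_*=\infty$.

Now $|P|^2$ is Lipschitz and, by \eqref{energy}, integrable on $[0,\infty)$. It
tends to $0$, because each time at which it exceeds $\varepsilon>0$ starts an
interval of fixed length on which it exceeds $\varepsilon/2$. Lemma \ref{hull}
gives $\dist(x_i(t),S(t))\to0$.
\end{proof}

\begin{remark}
The containment error $\tilde x$ of \cite{Sun} equals $M^{-1}P$, so it also
tends to $0$. Since $\ln(1+s)\le s$, estimate \eqref{gap} implies an
inter-event bound of the form in \cite[Theorem 2]{Sun}, with $h_i=h$. If $A$ is
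Hurwitz, the leaders tend to $0$, and hence so do the followers.
\end{remark}

\begin{remark}
For $\beta=0$, the proof still gives convergence of every solution on
$[0,\infty)$ without Zeno behavior. But the rule need not define such a
solution: $P_i(0)=0$ then forces $t_1^i=t_0^i$.
\end{remark}

We now compare \eqref{cond} with the threshold of \cite{Sun}. Let $\psi_{\min}$
and $\psi_{\max}$ be the extreme weights. That paper introduces a free constant
$v_1\in(0,\eta\psi_{\min})$, sets
\[
\varsigma=\eta\psi_{\min}-v_1,\qquad
\rho_1=\lambda_{\max}\big[\Psi^2\otimes(RBK)^2\big]=\psi_{\max}^2\|K\|^4,
\]
and requires
\begin{equation}\label{printed}
\kappa<\frac{\varsigma v_1}{\rho_1\|M\|+\varsigma v_1}.
\end{equation}

\begin{corollary}\label{cor}
In the setting of Theorem \ref{main}, put
$\Gamma=\|M\|\sqrt{\rho_1/(\varsigma v_1)}$. Each of the following implies
\eqref{cond}, and hence S-stabilizability without Zeno behavior:
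\begin{enumerate}
\item[(a)] $\|K\|^2\ge\frac12$ and
$\displaystyle\kappa<\frac{\varsigma v_1}{\rho_1\|M\|^2+\varsigma v_1}$;
\item[(b)] $\kappa<(1+\Gamma)^{-2}$;
\item[(c)] \eqref{printed} holds and $v_1$ is small enough, in terms of
$M,\Psi,\eta,K$ only.
\end{enumerate}
If $\|K\|^2<\frac12$, then $A$ is Hurwitz, and replacing $K$ by the zero gain
realizes S-stabilizability for every $\kappa$.
\end{corollary}

\begin{proof}
From $\varsigma v_1\le(\eta\psi_{\min}/2)^2$ and
$\|M\|_\Psi\le(\psi_{\max}/\psi_{\min})\|M\|$ we get $\gamma\le\Gamma$. In case
(a), $\kappa(1+\Gamma^2)<1$, so $\kappa\gamma^2<1-\kappa$, and the last factor
in \eqref{cond} is at least $1$.

For any $K$, the inequality $\kappa<(1+\gamma)^{-2}$ gives
$\sqrt\kappa\,\gamma<1-\sqrt\kappa\le1-\kappa$, and hence \eqref{cond}. This
proves (b). It also proves (c): if $K\ne0$, the bound in \eqref{printed} tends
to $0$ with $v_1$, and if $K=0$ it equals $1=(1+\gamma)^{-2}$.

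Finally, if $\|K\|<1$, then \eqref{ric} gives $A^TR+RA<0$. With zero input, all
states then tend to $0$, and \eqref{gap} holds as before.
\end{proof}

\begin{remark}
The derivation of \eqref{printed} has two slips. Inequality (14) of \cite{Sun}
omits the cross term of $\|P_i+e_i\|^2$, and inequality (15) has $\|H\|$ where
the preceding line yields $\|H\|^2$. Restoring the square and using the
triangle inequality for the cross term gives the range (b). Identity
\eqref{square} keeps the cross term exactly, and this recovers the larger
range (a).
\end{remark}

\subsection{Dynamic Event-Triggered Control (DETC)}

For $\mu_i,\xi_i,\theta_i,\varphi_i(0)>0$, the dynamic rule of \cite{Sun} is
\begin{equation}\label{dynamic}
\dot\varphi_i=-\mu_i\varphi_i-\xi_ig_i,\qquad
t_{k+1}^i=\inf\{t>t_k^i:\theta_ig_i(t)>\varphi_i(t)\}.
\end{equation}

\begin{theorem}
Under the hypotheses of Theorem \ref{main}, including \eqref{cond}, protocol
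\eqref{prot} with rule \eqref{dynamic} realizes S-stabilizability without Zeno
behavior, for all $\mu_i,\xi_i,\theta_i,\varphi_i(0)>0$.
\end{theorem}

\begin{proof}
As in \cite{Girard}, the rule gives
$\dot\varphi_i\ge-(\mu_i+\xi_i/\theta_i)\varphi_i$, so $\varphi_i>0$. Thus
$\xi_ig_i\le-\dot\varphi_i$ and $\int_0^Tg_i\,dt\le\varphi_i(0)/\xi_i$, which
gives \eqref{budget} with a larger constant $C$. Also $g_i>0$ just before each
event. The proof of Theorem \ref{main} uses no other property of the rule.
\end{proof}

\section{Numerical examples}

Two examples, solved in closed form, show that \eqref{printed} alone is not
sufficient. Take one follower and one leader $x_2\equiv0$, so that $S=\{0\}$.
For $a,b>0$, let $M=a_{12}=a$ and
\[
A=-aI_2,\qquad
B=b\begin{bmatrix}1\\ 1/2\end{bmatrix},\qquad
R=\frac23\begin{bmatrix}2&-1\\-1&2\end{bmatrix},\qquad
K=B^TR=b\begin{bmatrix}1&0\end{bmatrix}.
\]
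Choose $\Psi=2$ and $\eta=v_1=a$, so that $\varsigma=\eta$ and $\rho_1=4b^4$.
Both assumptions hold, and the follower graph is weakly connected. Inequality
\eqref{psi} holds strictly, and so does \eqref{ric}, because $R\ge\frac23I$.
The bound in \eqref{printed} equals $a/(a+4b^4)$.

Start from $x_1(0)=(1,-4)^T$. Until the first event after time $0$,
\[
x_1(t)=x_\infty+e^{-at}\big(x_1(0)-x_\infty\big),\qquad
x_\infty=-b^2(1,\tfrac12)^T .
\]
Since $P_1=ax_1$,
\[
\frac{\|e_1(t)\|^2}{\|\hat P_1\|^2}
\le\frac{\|x_1(0)-x_\infty\|^2}{17}
=\frac{17-2b^2+\frac54b^4}{17}=:\kappa_0 .
\]
If $k_1\ge\kappa_0$, then $g_1<0$ at all times, and neither rule fires again,
whatever $\beta,\sigma>0$ are. The follower then converges to
$x_\infty\notin S$. Table \ref{tab} gives two such choices of $k_1$ that
satisfy \eqref{printed}.

\begin{table}[htbp]
\centering
\caption{Parameters that satisfy \eqref{printed} without convergence to $S$}
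\label{tab}
\begin{tabular}{ccccc}
\toprule
$a=\|M\|$ & $b=\|K\|$ & $\kappa_0$ & $k_1$ & Bound in \eqref{printed}\\
\midrule
$100$ & $1$ & $0.9558\ldots$ & $0.96$ & $0.9615\ldots$\\
$1$ & $0.1$ & $0.9988\ldots$ & $0.999$ & $0.9996\ldots$\\
\bottomrule
\end{tabular}
\end{table}

The first row has $\|K\|^2\ge\frac12$, so the square on $\|M\|$ in Corollary
\ref{cor}(a) cannot be omitted. The second has $\|M\|^2=\|M\|$, so the
hypothesis on $\|K\|$ cannot be omitted either.

\section{Conclusion}

For stabilizable agents, with a leader heard in each iSCC cell and a positive
decaying offset in the trigger, condition \eqref{cond} yields the single
estimate \eqref{energy}. This estimate excludes Zeno behavior and, with a
distance inequality, gives S-stabilizability under both rules. The threshold of
\cite{Sun} is recovered in the forms listed in Corollary \ref{cor}, and it
fails without amendment. We do not claim that \eqref{cond}, or the constant
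$\frac12$ in that corollary, is optimal.

\end{document}
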